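# On the Best Approximation by Matrices of Given Corank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best approximation of a nonsingular real $n\times n$ matrix $A$ by matrices of rank at most $n-k$ in the elementwise norms $|\cdot|_{p,q}$. For $k=1$, the error is the reciprocal of an operator norm of $A^{-1}$. We ask when this formula extends to larger $k$ in terms of the approximation numbers $a_k(A^{-1})$, allowing a factor depending only on $k$ and constant factors in both the error and the index. We prove that this happens exactly if $p,q\ge2$ or $(p,q)=(1,2)$. In the first case, which includes the maximum norm, the error lies between $c\sqrt k/a_{\lceil k/2\rceil}(A^{-1})$ and $C\sqrt k/a_{2k}(A^{-1})$ for $k\le n/2$, with absolute constants. For square matrices and $p,q\geq 2$, we also bound the error from both sides by concave maximization problems over diagonal scalings, and we show that it must decay at least like the square root of the corank.

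## 1 Introduction

The distance from a nonsingular matrix to the singular ones can be read off from its inverse. In the elementwise maximum norm, it equals $1/\|A^{-1}\|_{\infty\to1}$ by a theorem of Poljak and Rohn [14]. Pinkus [12] obtained the corresponding formula for all mixed norms $|\cdot|_{p,q}$. Georgieva and Hofreither [6] gave it an elementary proof and used it to describe the best uniform approximation with rank reduced by one. They point out that they have no such formula when the rank is reduced by more than one. Their estimate for rank $r$, in terms of maximal volumes, leaves a gap of $(r+1)^2$. Ullrich [17] has shown that its lower bound is essentially attained.

Here we ask whether the link to the inverse persists at higher corank. Does the approximation of $A$ with rank $n-k$ correspond to the approximation of $A^{-1}$ with rank about $k$? In the Frobenius norm it does, because inversion reverses the order of the singular values. For the maximum norm, the strongest statement known to us follows from Ullrich's recent inequality between $s$-numbers [16]. It places the product of the two errors between $1$ and $ek$.

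We answer the question for all the norms $|\cdot|_{p,q}$. If the index $k$ may change by a constant factor, the product has the exact order $\sqrt k$ for $p,q\ge2$ and the exact order $k$ for $(p,q)=(1,2)$. For every other pair, it has no order which is independent of the matrix. For the maximum norm, the change of index cannot be avoided.

The main step is an estimate of the error by the smallest singular values of diagonal scalings of $A$. At corank one, it is Grothendieck's factorization theorem, which underlies the semidefinite estimates for that case [1, 8]. At the other extreme, it contains the Carl–Pajor bound [3], which is of the same type as the dimension reduction bounds in [15, 2]. Its constants depend on the coranks involved, but not on the size or the rank of the matrix.

Section 2 formulates the question and its answer. Section 3 contains the estimate by diagonal scalings, and Section 4 derives the answer from it. The examples in Section 5 show in which respects our bounds cannot be improved.

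## 2 Approximation with given corank

### 2.1 Problem statement

All matrices are real. We write $A_{i*}$ and $A_{*j}$ for rows and columns, $\sigma_1\ge\sigma_2\ge\dots$ for singular values, and $D_x$ for the diagonal matrix with diagonal $x$. For $p,q\in[1,\infty]$, with Hölder conjugates $p',q'$, let

$$|A|_{p,q}:=\big\|(\|A_{i*}\|_q)_i\big\|_p,\qquad E^r_{p,q}(A):=\min_{\operatorname{rank}L\le r}|A-L|_{p,q}.$$

The subscripts $\max$ and $F$ stand for $p=q=\infty$ and $p=q=2$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Definition 1.** For fixed $p,q$, the *approximation numbers* of a matrix $B$ are

$$a_k(B):=\min_{\operatorname{rank}L<k}\|B-L\|_{p\to q'},\qquad\text{where}\quad \|B\|_{p\to s}:=\max_{x\ne0}\frac{\|Bx\|_s}{\|x\|_p}.$$

By [6, Theorem 1], every nonsingular $A\in\mathbb R^{n\times n}$ satisfies

$$E^{n-1}_{p,q}(A)=\min_{h\neq0}\frac{\|Ah\|_p}{\|h\|_{q'}}=\frac1{a_1(A^{-1})}.\tag{1}$$

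**Definition 2.** The pair $(p,q)$ is *reciprocal with rate* $f:\mathbb N\to(0,\infty)$ if there are $C_0>0$ and $K\in\mathbb N$ such that

$$\frac{f(k)}{C_0\,a_{\lceil k/K\rceil}(A^{-1})}\le E^{n-k}_{p,q}(A)\le\frac{C_0\,f(k)}{a_{Kk}(A^{-1})}\tag{2}$$

for all $n$, all nonsingular $A\in\mathbb R^{n\times n}$ and all $1\le k\le n/K$.

### 2.2 Characterization of the reciprocal pairs

**Theorem 1.** *A pair $(p,q)\in[1,\infty]^2$ is reciprocal with some rate if and only if $p,q\ge2$ or $(p,q)=(1,2)$. One can take $f(k)=\sqrt k$ in the first case and $f(k)=k$ in the second, both with $K=2$ and an absolute constant $C_0$.*

The proof is completed in Section 4.

*Remark 1.* In the maximum norm, [6, Theorem 1] gives

$$E^{n-k}_{\max}(A)=\min_{\dim U=k}\ \max_{0\neq u\in U}\frac{\|Au\|_\infty}{\|u\|_1}.$$

This is the reciprocal of the $k$-th Bernstein number of $A^{-1}:\ell_\infty\to\ell_1$. Ullrich [16] proved that the $k$-th approximation number of any operator is at most $ek$ times any other of its $k$-th $s$-numbers. Hence

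$$1\le E^{n-k}_{\max}(A)\,a_k(A^{-1})\le ek.$$

Theorem 1 closes this gap to an absolute constant, at the price of a factor two in the index.

## 3 Approximation by means of diagonal scalings

In this section, $p,q\in[2,\infty]$ and $A\in\mathbb R^{n\times n}$ may be singular.

### 3.1 Upper and lower bounds

Define $p^*\in[2,\infty]$ by $1/p+1/p^*=1/2$, and $q^*$ likewise. We call nonnegative vectors $\mu,\nu\in\mathbb R^n$ *admissible* if $\|\mu\|_{p^*}\le1$ and $\|\nu\|_{q^*}\le1$.

**Definition 3.** For $1\le l\le n$, let

$$G_l(A):=\max_{\mu,\nu\text{ admissible}}\ \sum_{j>n-l}\sigma_j(D_\mu AD_\nu).$$

This is a concave maximization problem in the variables $\mu_i^2,\nu_j^2$. Indeed, for positive $\mu,\nu$ the sum equals the infimum of the linear expressions

$$\tfrac12\Big(\sum_i\mu_i^2\|X_{i*}\|_2^2+\sum_j\nu_j^2\|Y_{j*}\|_2^2\Big)$$

over all $X,Y$ with $\operatorname{rank}(A-XY^\top)\le n-l$.

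For admissible $\mu,\nu$, Hölder's inequality gives $|D_\mu FD_\nu|_F\le|F|_{p,q}$ for every matrix $F$. The Eckart–Young theorem therefore yields the standard lower bound

$$E^{n-k}_{p,q}(A)\ge\Big(\sum_{j>n-k}\sigma_j(D_\mu AD_\nu)^2\Big)^{1/2}.\tag{3}$$

The next theorem provides a converse.

**Theorem 2.** *Let $p,q\in[2,\infty]$, $A\in\mathbb R^{n\times n}$ and $1\le k\le l\le n$. Put $\tau:=l-k+1$ and $\lambda:=\tau^{-1}\log(el/\tau)$. Then*

$$\frac{G_k(A)}{\sqrt k}\le E^{n-k}_{p,q}(A)\le C\,(\sqrt\lambda+\lambda)\,G_l(A).$$

*In particular, for $k\le n/2$,*

$$\frac{G_k(A)}{\sqrt k}\le E^{n-k}_{p,q}(A)\le C\,\frac{G_{2k}(A)}{\sqrt k}.\tag{4}$$

*Remark 2.* For $k=l=1$, the theorem is equivalent by (1) to the factorization theorem of Grothendieck and Krivine (see [13]), with an unspecified constant. For $l=n$ and the maximum norm, $G_n$ is the factorization norm $\gamma_2$ [9], and the upper bound follows from [3].

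*Remark 3.* By [17, Lemma 11], the Hilbert number $h_r(A)$ of $A:\ell_1\to\ell_\infty$, indexed from zero, equals $\max_{\mu,\nu}\sigma_{r+1}(D_\mu AD_\nu)$ up to a factor $\pi/2$. Thus (3) and (4) give

$$c\sqrt k\,h_{n-\lceil k/2\rceil}(A)\le E^{n-k}_{\max}(A)\le C\sqrt k\,h_{n-2k}(A),\qquad k\le n/2.$$

The general bound of [16] needs no change of index, but has the factor $e(n-k+1)$ in place of $C\sqrt k$.

We prove Theorem 2 by means of three lemmas.

### 3.2 Choice of the scaling

**Lemma 1.** *Let $p,q>2$, $r:=n-l$ and $G:=G_l(A)>0$. There are positive vectors $x,y,\alpha,\beta$ with $\|x\|_p=\|y\|_q=1$ and numbers $\theta_j\in[0,1]$ with the following properties. Put $\tilde A:=G^{-1}D_x^{-1}AD_y^{-1}$, and let*

$$D_\alpha\tilde AD_\beta=\sum_{j=1}^{\operatorname{rank}A}\sigma_ju_jv_j^\top$$

*be a singular value decomposition. Then*

- *(a) $\sum_j\theta_j\sigma_ju_j(i)^2\le\alpha_i^2$ and $\sum_j\theta_j\sigma_jv_j(i)^2\le\beta_i^2$ for all $i$;*
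- *(b) $\sigma_j\le2$ if $\theta_j>0$, and $\sigma_j\ge1/2$ if $\theta_j<1$;*
- *(c) $\|\alpha\|_2^2=\|\beta\|_2^2\le1+2\sum_j\theta_j$;*
- *(d) $\sum_j(1-\theta_j)\le r+1/2$.*

*Proof.* Let $\eta:=1/(8n)$. Define the $C^1$ function $\phi$ by $\phi(s)=s$ on $[0,1-\eta]$, $\phi(s)=1$ on $[1+\eta,\infty)$, and $\phi(s)=s-(s-1+\eta)^2/(4\eta)$ in between. One checks on each of the three intervals that

$$\phi(s)\le\min\{s,1\},\qquad\phi(s)-s\phi'(s)\ge(1-\eta)(1-\phi'(s)).\tag{5}$$

For positive vectors $\mu,\nu$ and $M:=D_\mu AD_\nu$, consider

$$\Phi(\mu,\nu):=\sum_j\phi(\sigma_j(M))-\frac G2\big(\|\mu\|_{p^*}^2+\|\nu\|_{q^*}^2\big)+\eta\sum_i\log(\mu_i\nu_i).$$

Since $\phi$ is bounded, $\Phi$ tends to $-\infty$ at infinity and at the boundary of the positive orthant. Fix a maximizer $(\mu,\nu)$, write $M=\sum_j\sigma_ju_jv_j^\top$, and set $\theta_j:=\phi'(\sigma_j)$. Then (b) holds.

The rank of $M$ is constant on the orthant. Near the maximizer, the first term of $\Phi$ can therefore be written as $\operatorname{tr}\psi(MM^\top)$ with a $C^1$ function $\psi$, and it is differentiable. The equation $\mu_i\,\partial\Phi/\partial\mu_i=0$ reads

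$$\sum_j\theta_j\sigma_ju_j(i)^2+\eta=G\mu_i^2x_i^2,\qquad x_i:=\big(\mu_i/\|\mu\|_{p^*}\big)^{p^*/p}.\tag{6}$$

Here $\|x\|_p=1$. Put $\alpha_i:=\sqrt G\,\mu_ix_i$, and define $y,\beta$ from $\nu$ in the same way. Then $M=D_\alpha\tilde AD_\beta$, and (a) follows from (6) and its counterpart for $\nu$. Summation over $i$ gives

$$\|\alpha\|_2^2=G\|\mu\|_{p^*}^2=\sum_j\theta_j\sigma_j+\eta n=G\|\nu\|_{q^*}^2=\|\beta\|_2^2,$$

which implies (c). By the first inequality in (5) and the definition of $G$,

$$\sum_j\phi(\sigma_j)\le r+\sum_{j>r}\sigma_j\le r+G\|\mu\|_{p^*}\|\nu\|_{q^*}=r+\sum_j\theta_j\sigma_j+\eta n.$$

The second inequality in (5) now gives $\sum_j(1-\theta_j)\le(r+1/8)/(1-\eta)\le r+1/2$. ∎

### 3.3 Reduction of the rank

Property (d) is a fractional rank constraint, which we now round. Gaussian rounding of fractional projections is known from subspace approximation [5], and truncation is a classical step in proofs of Grothendieck's inequality (see [13]). We additionally have to return the truncated vectors to the column and row spaces. The cost of this step depends on $l$, but not on $n$.

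**Lemma 2.** *Let $\tilde A$ be as in Lemma 1 and let $t\ge0$ be an integer. Then $\tilde A=L+XY^\top$, where $\operatorname{rank}L\le r+t$ and all rows of $X$ and $Y$ have squared Euclidean norm at most $C\big(1+\frac{\log l}{t+1}\big)$.*

*Proof.* Let $\theta_0:=2^{-12}$ and $J:=\{j:\theta_j\le\theta_0\}$. Collect the singular vectors, singular values and numbers $\theta_j$ with $j\in J$ in matrices $U,V$ and diagonal matrices $\Sigma,\Theta$. Put

$$A_1:=D_\alpha^{-1}U\Sigma V^\top D_\beta^{-1},\qquad A_1^-:=D_\beta V\Sigma^{-1}U^\top D_\alpha.$$

Then $A_1A_1^-$ is the identity on the column space of $A_1$, and $\|\Sigma^{-1}\|_{2\to2}\le2$ by (b). The remaining terms of the decomposition give $\tilde A-A_1=X_0Y_0^\top$, where $X_0$ and $Y_0$ have squared row norms at most $1/\theta_0$ by (a). If $|J|\le r+t$, we take $L=A_1$ and are done.

Otherwise, let $h:=\operatorname{tr}\Theta$ and $d:=\lceil h\rceil$. By (d), $h\ge|J|-r-1/2\ge t+1/2$. Together with (c), this gives

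$$d\ge t+1,\quad \frac d2\le h\le d,\quad |J|-d\le r,\quad n-|J|\le l-1,\quad\|\alpha\|_2^2=\|\beta\|_2^2\le2(l+d).$$

It suffices to lower the rank of $A_1$ by $d$.

*Step 1: random factors.* Let $\Gamma\in\mathbb R^{|J|\times2d}$ have independent centered Gaussian entries of variance $1/(2d)$, and put

$$P:=D_\alpha^{-1}U(\Theta\Sigma)^{1/2}\Gamma,\qquad Q:=D_\beta^{-1}V(\Theta\Sigma)^{1/2}\Gamma.$$

Then $S_0:=Q^\top A_1^-P=\Gamma^\top\Theta\Gamma$, and

$$\mathbb E\Big|S_0-\frac h{2d}I\Big|_F^2=\Big(1+\frac1{2d}\Big)\operatorname{tr}\Theta^2\le2\theta_0d,\qquad\mathbb E|D_\alpha P|_F^2=\mathbb E|D_\beta Q|_F^2=\operatorname{tr}\Theta\Sigma\le2d.\tag{7}$$

*Step 2: truncation.* For $w>0$, let $H$ consist of the rows of $P$ whose Euclidean norm exceeds $w$, with zero rows elsewhere. By (a), each $\|P_{i*}\|_2^2$ is stochastically dominated by $\xi:=\chi^2_{2d}/(2d)$. Hence

$$\mathbb E\|H_{i*}\|_2^2\le\mathbb E\big[\xi e^{d(\xi-w^2)/2}\big]=2^{d+1}e^{-dw^2/2}=:\delta^2.$$

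The orthogonal complement of the column space of $A_1$ has dimension at most $l-1$. By Auerbach's lemma and the Hahn–Banach theorem, it has a basis $(f_s)$ with biorthogonal vectors $(g_s)$ such that $\|f_s\|_1=\|g_s\|_\infty=1$. Define

$$P':=P-H+\sum_sg_sf_s^\top H,\qquad\omega_P:=\sum_s\|f_s^\top H\|_2,\qquad\Delta_P:=D_\alpha(P'-P).$$

We have $f_s^\top P'=0$ for all $s$, so the columns of $P'$ lie in the column space of $A_1$. Its rows have norm at most $w+\omega_P$. Moreover, $\mathbb E\omega_P\le(l-1)\delta$ and $|\Delta_P|_F\le|D_\alpha H|_F+\|\alpha\|_2\,\omega_P$, so that

$$\mathbb E\big(\omega_P+|\Delta_P|_F\big)\le2l\sqrt{2(l+d)}\,\delta.$$

Choose $w^2:=C_1(1+d^{-1}\log l)$. Then $\delta=2^{(d+1)/2}e^{-C_1d/4}l^{-C_1/4}$, and the last bound is at most $1/2400$ for a sufficiently large absolute constant $C_1$. Construct $Q',\omega_Q,\Delta_Q$ in the same way from $Q$, $\beta$ and the row space of $A_1$.

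*Step 3: removal of $d$ dimensions.* By (7), Step 2 and Markov's inequality, each of the following five inequalities fails with probability at most $1/8$:

$$\Big|S_0-\frac h{2d}I\Big|_F\le\frac{\sqrt d}{16},\qquad|D_\alpha P|_F,\ |D_\beta Q|_F\le4\sqrt d,\qquad\omega_P+|\Delta_P|_F,\ \omega_Q+|\Delta_Q|_F\le\frac1{300}.$$

Fix $\Gamma$ for which all of them hold. The $2d\times2d$ matrix

$$S:=Q'^\top A_1^-P'=(D_\beta Q+\Delta_Q)^\top V\Sigma^{-1}U^\top(D_\alpha P+\Delta_P)$$

satisfies $|S-S_0|_F\le2(8\sqrt d/300+300^{-2})\le\sqrt d/16$. Thus $|S-\frac h{2d}I|_F\le\sqrt d/8$, and the $(d+1)$-st singular value of this difference is at most $1/8$. Weyl's inequality gives $\sigma_d(S)\ge\frac14-\frac18=\frac18$.

Let $U_d\Sigma_dV_d^\top$ be the singular value decomposition of $S$ truncated to $d$ terms, and set

$$X_1:=P'V_d\Sigma_d^{-1/2},\qquad Y_1:=Q'U_d\Sigma_d^{-1/2},\qquad L:=A_1-X_1Y_1^\top.$$

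Then $Y_1^\top A_1^-X_1=I_d$, and the rows of $X_1$ and $Y_1$ have norm at most $\sqrt8(w+1)$.

We conclude as in Wedderburn's rank reduction [4]. The matrix $L$ vanishes on $\ker A_1$, since the columns of $Y_1$ lie in the row space of $A_1$. It also vanishes on the $d$ columns of $A_1^-X_1$. These are independent modulo $\ker A_1$, because $A_1A_1^-X_1=X_1$ has rank $d$. Hence $\operatorname{rank}L\le|J|-d\le r$, and we take $X=(X_0\ X_1)$ and $Y=(Y_0\ Y_1)$. ∎

### 3.4 Passage to the elementwise norm

The last lemma is due to Carl and Pajor [3] for $Z=\mathbb R^n$. We need a version in which only the dimension of $Z$ enters. It follows by standard arguments from two known results.

- **Lewis [10].** For every $m$-dimensional subspace $Z\subset\mathbb R^n$, there are a probability vector $\rho$ and functions $h_1,\dots,h_m$, orthonormal in $L_2(\rho)$, such that $\sum_sh_s(i)^2=m$ on the support of $\rho$ and the vectors $(\rho_ih_s(i))_i$ span $Z$.
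- **Gordon [7].** Let $\mathcal K$ be a nonempty closed subset of a Euclidean unit sphere, $g$ a standard Gaussian vector, and $\Gamma$ a standard Gaussian matrix with $t$ rows. Then $\mathbb E\min_{v\in\mathcal K}\|\Gamma v\|_2\ge t/\sqrt{t+1}-\mathbb E\max_{v\in\mathcal K}g\cdot v$.

**Lemma 3.** *Let $Z\subset\mathbb R^n$ be a subspace of dimension $m$, let $1\le t\le m$, and let $Y$ have $n$ rows of Euclidean norm at most one. There is a subspace $Z'\subset Z$ with $\dim Z'\ge m-t$ and*

$$\|Y^\top z\|_2\le8\sqrt{\frac{\log(32m/t)}t}\,\|z\|_1\qquad\forall z\in Z'.$$

*Proof.* Let $W_{is}:=h_s(i)/\sqrt m$ on the support of $\rho$, and $W_{is}:=0$ elsewhere. For $z\in Z$, we have $m\|W^\top z\|_2^2=\sum_{\rho_i>0}z_i^2/\rho_i$. The matrix $T:=(Y\ W)/\sqrt2$ has rows of norm at most one, and $T^\top$ is injective on $Z$. Put

$$w^2:=2\log(32m/t),\qquad\varepsilon:=4w/\sqrt t,\qquad\mathcal K:=\{T^\top z:z\in Z,\ \|T^\top z\|_2=1,\ \|z\|_1\le1/\varepsilon\}.$$

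If $\mathcal K$ is empty, we can take $Z'=Z$. Otherwise let $\xi:=Tg$, whose entries are Gaussian with variance at most one. For $z$ as in the definition of $\mathcal K$, we have $\sum z_i^2/\rho_i\le2m$, and thus

$$g\cdot T^\top z\le\frac w\varepsilon+\sqrt{2m}\,\Big(\sum_i\rho_i(|\xi_i|-w)_+^2\Big)^{1/2}.$$

Since $\mathbb E(|\xi_i|-w)_+^2\le e^{-w^2/2}$, the right-hand side has expectation at most $\sqrt t/2<t/\sqrt{t+1}$. By Gordon's inequality, some $\Gamma$ with $t$ rows has a kernel disjoint from $\mathcal K$. On $Z':=Z\cap\ker\Gamma T^\top$, we then have $\|Y^\top z\|_2\le\sqrt2\|T^\top z\|_2\le\sqrt2\varepsilon\|z\|_1$. ∎

*Proof of Theorem 2.* The lower bound follows from (3) and the Cauchy–Schwarz inequality. For the upper bound, we may assume $p,q>2$, since both sides are continuous in $p$ and $q$. We may also assume $G:=G_l(A)>0$, since otherwise $\operatorname{rank}A\le n-l$.

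With $\tilde A$ from Lemma 1, we have $E^{n-k}_{p,q}(A)\le G\,E^{n-k}_{\max}(\tilde A)$, because $|D_xFD_y|_{p,q}\le|F|_{\max}$ for all $F$. Let $t_1:=\lfloor(l-k)/2\rfloor$ and $t_2:=l-k-t_1$, and apply Lemma 2 with $t=t_1$. As $t_1+1\ge\tau/2$ and $\log l\le\tau\lambda+\tau$, the squared row norms of $X$ and $Y$ are at most $C(1+\lambda)$.

If $\lambda\ge1$, then $E^{n-k}_{\max}(\tilde A)\le|XY^\top|_{\max}\le C\lambda$.

If $\lambda<1$, then $l>k$ and $t_2\ge\tau/3$. Choose a subspace $Z\subset\ker L$ of dimension $l-t_1$ and apply Lemma 3 with $t=t_2$. We obtain a subspace $Z'$ of dimension at least $k$ on which

$$\|\tilde Az\|_\infty=\|XY^\top z\|_\infty\le C\sqrt\lambda\,\|z\|_1.$$

By duality [6, Corollary 1], every row of $\tilde A$ lies within $\ell_\infty$-distance $C\sqrt\lambda$ of $(Z')^\perp$. This space has dimension at most $n-k$, which proves the upper bound. For $l=2k$, we have $\lambda\le C/k$, and (4) follows. ∎

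## 4 Approximation with rank reduced by $k$

### 4.1 The case $p,q\ge2$

**Theorem 3.** *Let $p,q\in[2,\infty]$, let $A\in\mathbb R^{n\times n}$ be nonsingular, and let $1\le j\le k\le l\le n$. With $\lambda$ as in Theorem 2,*

$$\frac{c\sqrt{k-j+1}}{a_j(A^{-1})}\le E^{n-k}_{p,q}(A)\le\frac{C\,l\,(\sqrt\lambda+\lambda)}{a_l(A^{-1})}.$$

*Proof.* Let $B:=A^{-1}$. For positive admissible $\mu,\nu$, the maps $D_\mu:\ell_p\to\ell_2$ and $D_\nu:\ell_2\to\ell_{q'}$ are contractions. Therefore

$$a_l(B)\le\sigma_l(D_\nu^{-1}BD_\mu^{-1})=1/\sigma_{n-l+1}(D_\mu AD_\nu).$$

It follows that $G_l(A)\le l/a_l(B)$, and Theorem 2 gives the upper bound.

For the lower bound, let $B=L+F$ with $\operatorname{rank}L<j$. Assume first that $F$ is nonsingular. By (1) and Theorem 2 with $k=l=1$, applied to $F^{-1}$, there are admissible $\mu,\nu$ with

$$1/\|F\|_{p\to q'}\le C\sigma_n(D_\mu F^{-1}D_\nu).$$

In particular, $\mu$ and $\nu$ are positive, and

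$$\sigma_j(D_\nu^{-1}BD_\mu^{-1})\le\sigma_1(D_\nu^{-1}FD_\mu^{-1})\le C\|F\|_{p\to q'}.$$

Thus $k-j+1$ of the singular values in (3) are at least $c/\|F\|_{p\to q'}$, and $E^{n-k}_{p,q}(A)\ge c\sqrt{k-j+1}/\|F\|_{p\to q'}$. For singular $F$, replace $F$ and $B$ by $F+\varepsilon I$ and $B+\varepsilon I$ and let $\varepsilon\to0$. Minimizing over $L$ completes the proof. ∎

The choice $j=\lceil k/2\rceil$, $l=2k$ proves Theorem 1 for $p,q\ge2$. Theorem 2 also restricts the sequences which can occur as best approximation errors. No change of index is needed for this statement.

**Corollary 1.** *For $p,q\in[2,\infty]$, any $A\in\mathbb R^{n\times n}$ and $1\le k\le l\le n$,*

$$E^{n-k}_{p,q}(A)\le C\sqrt{k/l}\;E^{n-l}_{p,q}(A).$$

*Proof.* For $l<2k$, this follows from monotonicity. Otherwise, the mean of the $2k$ smallest singular values is at most the mean of the $l$ smallest ones. Hence $G_{2k}(A)\le\frac{2k}lG_l(A)\le\frac{2k}{\sqrt l}E^{n-l}_{p,q}(A)$, and we apply (4). ∎

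### 4.2 The case $(p,q)=(1,2)$

For an arbitrary, possibly rectangular, matrix $B$ of rank at least $k$, we define

$$e_k(B):=\min\{|F|_{p,q}:\dim\ker(I-BF)\ge k\}.$$

If $B=A^{-1}$, then $I-BF=B(A-F)$, so that $e_k(B)=E^{n-k}_{p,q}(A)$.

The exceptional pair is handled by the usual maximal volume argument.

**Theorem 4.** *Let $(p,q)=(1,2)$, let $A\in\mathbb R^{n\times n}$ be nonsingular, and let $1\le j\le k\le n$. Then*

$$\frac{k-j+1}{a_j(A^{-1})}\le E^{n-k}_{1,2}(A)\le\frac k{a_k(A^{-1})}.$$

*Proof.* Let $B:=A^{-1}$, and recall that $\|\cdot\|_{1\to2}$ is the largest Euclidean norm of a column. Suppose that $BF$ is the identity on a $k$-dimensional space and that $\operatorname{rank}L<j$. Then $(B-L)F$ is the identity on a space of dimension $k-j+1$. Estimating its trace norm, we find

$$k-j+1\le\sum_i\|(B-L)_{*i}\|_2\|F_{i*}\|_2\le\|B-L\|_{1\to2}|F|_{1,2}.$$

This proves the lower bound.

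Now choose a set $J$ of $k$ columns of $B$ which span a parallelepiped of maximal volume. Let $F$ contain the rows of the pseudoinverse of this submatrix in the positions $J$, and zeros elsewhere. Then $BF$ is a projection of rank $k$. For $i\in J$, we have $\|F_{i*}\|_2=1/\operatorname{dist}(B_{*i},V_i)$, where $V_i$ is the span of the other $k-1$ chosen columns. By maximality, no column of $B$ is farther from $V_i$ than $B_{*i}$. Hence $\operatorname{dist}(B_{*i},V_i)\ge a_k(B)$, and $|F|_{1,2}\le k/a_k(B)$. ∎

This proves Theorem 1 for $(p,q)=(1,2)$.

### 4.3 The remaining norms

We test (2) on rectangular matrices, which the next lemma permits.

**Lemma 4.** *If (2) holds, then every matrix $B$ of rank at least $k$ satisfies*

$$C_0^{-1}e_k(B)\,a_{Kk}(B)\le f(k)\le C_0\,e_k(B)\,a_{\lceil k/K\rceil}(B).$$

*Proof.* Adding zero rows and columns changes neither $e_k$ nor $a_j$. We may thus assume that $B$ is square of size at least $Kk$. Apply (2) to the inverse of $B_\varepsilon:=B+\varepsilon I$ for small $\varepsilon\neq0$. Since $a_j$ is continuous, it remains to show $e_k(B_\varepsilon)\to e_k(B)$.

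If $F$ is optimal for $B$, then $F_\varepsilon:=F(I+\varepsilon F)^{-1}$ satisfies

$$I-B_\varepsilon F_\varepsilon=(I-BF)(I+\varepsilon F)^{-1}.$$

Hence $\limsup e_k(B_\varepsilon)\le e_k(B)$. Conversely, optimal matrices for $B_\varepsilon$ are then bounded, and their limit points are feasible for $B$. ∎

Let $N:=2^d$, and let $R\in\{\pm1\}^{N\times d}$ have all sign vectors as its rows. Khintchine's inequality states that $\|Rv\|_1\ge N\|v\|_2/\sqrt2$ and that $\|Rv\|_s\le C_sN^{1/s}\|v\|_2$ for $s<\infty$. We also need two standard lower bounds.

**Lemma 5.**

- *(i) Let $d$ be a multiple of $100$ and $\operatorname{rank}L\le d/100$. For every $s\in[1,\infty]$, some column of $R-L$ has $\ell_s$-norm at least $N^{1/s}/8$.*
- *(ii) If the rows of $X$ form a $\frac12$-net of the unit sphere in $\mathbb R^d$, then $E^{d-1}_{\max}(XX^\top)\ge1/4$.*

*Proof.* (i) The sets $\{i:v_i\ge0\}$, with $v$ in the row space of $L$, form a family of VC dimension at most $d/100$. By the Sauer–Shelah lemma, there are at most $(100e)^{d/100}\le e^{0.06d}$ of them. A Hamming ball of radius $d/4$ contains at most $e^{-d/8}N$ sign vectors. Thus at least half of the rows of $R$ differ in sign from the corresponding rows of $L$ in at least $d/4$ positions. It follows that $|R-L|_{1,1}\ge Nd/8$, and some column has $\ell_1$-norm at least $N/8$.

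(ii) We have $\|Xv\|_\infty\ge\|v\|_2/2$ for all $v$. By duality, the absolutely convex hull of the rows of $X$ contains the ball of radius $1/2$. Let $V$ be a space of dimension less than $d$. By the theorem of Krein, Krasnoselskii and Milman [11, Chapter II], the $d$-dimensional range of $X$ contains a nonzero vector $Xv$ with $\operatorname{dist}_\infty(Xv,V)=\|Xv\|_\infty$. Normalize $\|v\|_2=1/2$. Then $Xv$ is an absolutely convex combination of the columns of $XX^\top$, so one of these columns has distance at least $1/4$ from $V$. ∎

*Completion of the proof of Theorem 1.* Assume that (2) holds. We write $\lesssim$ for inequalities up to constants depending on $p,q,K,C_0$. We use that $ST$ and $TS$ have fixed spaces of the same dimension. If $\Pi$ is the orthogonal projection onto a $k$-dimensional space of fixed vectors of $S$, then $\operatorname{tr}S\Pi=k$.

*Lower bounds for $f$.* In (a) and (b), let $d:=100Kk$.

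(a) Let $p<2$ and $q>1$, and take $B=R$. Lemma 5(i) gives $a_{Kk}(B)\ge N^{1/q'}/8$. If $F$ is feasible for $e_k(B)$, then for a suitable $\Pi$,

$$k=\operatorname{tr}FR\Pi\le\sum_{i=1}^d\|F_{i*}\|_q\|R\Pi_{*i}\|_{q'}\lesssim N^{1/q'}d^{1/p'}|F|_{p,q}.$$

Lemma 4 yields $f(k)\gtrsim k^{1/p}$.

(b) Let $p>1$ and $q<2$, and take $B=R^\top$. Then $a_{Kk}(B)\ge N^{1/p'}/8$. For feasible $F$, we have $k=\operatorname{tr}R^\top F\Pi\le|R\Pi|_{p',q'}|F|_{p,q}$. Put $s:=\min\{q',3\}>2$ and $w:=\max\{s,p'\}<\infty$. The inequalities of Hölder, Minkowski and Khintchine give

$$N^{-1/p'}|R\Pi|_{p',q'}\le N^{-1/w}|R\Pi|_{w,s}\le N^{-1/w}\Big(\sum_{i=1}^d\|R\Pi_{*i}\|_w^s\Big)^{1/s}\lesssim d^{1/s}.$$

Hence $f(k)\gtrsim k^{1-1/s}$.

(c) Let $p=q=1$, and take $B=XX^\top$ as in Lemma 5(ii) with $d=Kk$. Then $a_{Kk}(B)\ge1/4$. For feasible $F$, we have $k=\operatorname{tr}X^\top FX\Pi\le|F|_{1,1}$, since $|X\Pi X^\top|_{\max}\le1$. Hence $f(k)\gtrsim k$.

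*Upper bounds for $f$.*

(d) Let $p>1$, $d:=k$ and $B=RR^\top$. Every $F$ with $R^\top FR=I$ is feasible, and $a_1(B)\le\|R\|_{2\to p'}\|R\|_{2\to q'}$.

If $q=1$, then $a_1(B)\lesssim N^{1/p'}\sqrt k$, and $F=I/N$ has $|F|_{p,1}=N^{-1/p'}$.

If $q>1$, then $a_1(B)\lesssim N^{1/p'+1/q'}$. Let $F_0$ be the elementwise sign of $B$. The matrix $R^\top F_0R$ commutes with all signed permutations, so it equals $\gamma I$ for some $\gamma$. Its trace is $|B|_{1,1}\ge N^2\sqrt{k/2}$. Therefore $F=F_0/\gamma$ has $|F|_{p,q}\le\sqrt{2k}\,N^{-1/p'-1/q'}$.

In both cases, Lemma 4 gives $f(k)\lesssim\sqrt k$.

(e) Let $p=1$ and $B=I_{2k}$. In the maximum norm, $G_{2k}(B)\le1$. Theorem 2 with $l=2k$ therefore gives $E^r_{\max}(B)\lesssim k^{-1/2}$ whenever $r+1\ge k/K$.

If $q>2$, we use $a_1(B)=1$ and $e_k(B)\le(2k)^{1+1/q}E^k_{\max}(B)$ to get $f(k)\lesssim k^{1/2+1/q}$.

If $q<2$, a coordinate projection shows $e_k(B)\le k$, and

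$$a_{\lceil k/K\rceil}(B)\le(2k)^{1/q'}E^{\lceil k/K\rceil-1}_{\max}(B).$$

This gives $f(k)\lesssim k^{1/2+1/q'}$.

Now let $k\to\infty$. If $p>1$ and $\min\{p,q\}<2$, then (d) contradicts (a) or (b). If $p=1$ and $q\ne2$, then (e) contradicts (a) or (c). These are all the pairs not covered by Theorems 3 and 4. ∎

## 5 Examples in the maximum norm

Throughout this section, $p=q=\infty$.

**Example 1** (The change of index is necessary). Deleting one diagonal entry shows $a_k(I_k)\le1$, so that

$$E^0_{\max}(I_k)\,a_k(I_k)\le1.$$

For $I_{2k}$, inequality (3) with constant weights gives $E^k_{\max}(I_{2k})\ge1/(2\sqrt k)$. A subspace of $\mathbb R^{2k}$ of codimension less than $k$ meets the unit cube in a polytope whose vertices have more than $k$ coordinates equal to $\pm1$. Hence $a_k(I_{2k})>k$, and

$$E^k_{\max}(I_{2k})\,a_k(I_{2k})\ge\sqrt k/2.$$

Both products concern corank $k$. Thus (2) cannot hold with $K=1$ for any rate.

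**Example 2** (The term $\lambda$ in Theorem 2 is necessary). Let the $n=5^d$ rows of $X$ form a $\frac12$-net of the unit sphere in $\mathbb R^d$. Put $A=XX^\top$, $k=n-d+1$ and $l=k+\tau-1$ with $1\le\tau\le d$. For admissible $\mu,\nu$, the matrix $D_\mu AD_\nu$ has rank at most $d$ and trace norm at most one. Hence $G_l(A)\le\tau/d$, and Lemma 5(ii) gives

$$E^{n-k}_{\max}(A)\ge\frac d{4\tau}\,G_l(A)\ge c\lambda\,G_l(A).$$

**Example 3** (Corollary 1 is sharp and needs square matrices). Let $H$ be a Hadamard matrix of size $n$. Inequality (3) with constant weights and Corollary 1 with $l=n$ give

$$\sqrt{k/n}\le E^{n-k}_{\max}(H)\le C\sqrt{k/n},\qquad1\le k\le n.$$

So the order $\sqrt{k/l}$ is attained for all $k\le l$ by a single matrix.

In contrast, the tall matrix $R$ from Section 4.3 satisfies $\|Rh\|_\infty=\|h\|_1$ for all $h$. By [6, Theorem 1], $E^{d-1}_{\max}(R)=1=E^0_{\max}(R)$, and its errors do not decay at all before they vanish.
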